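# Optimal Scale-Free Concentration Inequalities for a Clipped Median-of-Means Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We clip the Median-of-Means (MoM) estimator to an interval computed from its own $K$ block means. With blocks of size $B$ and unknown variance $\sigma^2$, the clipped estimator, tuned to a prescribed ratio $t/\sigma$, errs by more than $t$ with probability at most $2(1+Bt^2/\sigma^2)^{-K/2}$. This holds for every sample size, with no remainder term. We then weaken finite variance to a finite moment of order $p\in(1,2)$ and determine the best exponential constant attainable by any estimator that does not know this moment. The clipped estimator attains it. For every $p<2$, this constant is strictly smaller than the one for a known moment. Finally, we give a version for contaminated data.

**Keywords:** concentration inequality; Median-of-Means; unknown scale; infinite variance; contaminated data

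**MSC:** 62G35; 60E15

## 1. Introduction

Large data sets often contain a few extreme values, and these can ruin the sample average. The Median-of-Means (MoM) method, which goes back to Ref. [1], guards against them by averaging within blocks and reporting the median of the averages. It needs no knowledge of the scale of the data, which is hard to estimate when the tails are heavy.

The non-asymptotic theory of MoM is well developed up to constants. For example, Refs. [2,3] showed that it has the optimal rate under a moment of order $p\in(1,2]$, and Ref. [4] obtained asymptotically optimal constants for a modified MoM under more than two moments. Under finite variance alone, Teng, Li, Tian and Li [5] used binomial tails to state the bound $\exp(-0.0976\,nt^2/\sigma^2)$.

Sharper results are known for other estimators, and they depend on whether the scale is given.

- **Known variance.** Ref. [6] obtained the optimal constant $1/2$ in the exponent. Ref. [7] proved the bound $2(1+t^2/\sigma^2)^{-n/2}$ and showed that its exponential rate is optimal.
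- **Unknown variance.** Ref. [8] reached $1/2-o(1)$ when $1\ll nt^2/\sigma^2\ll n$. Ref. [9] recently gave computer-verified constants for a table of sample sizes and confidence levels.
- **Known moment of order $p<2$.** The optimal constant was attained in Refs. [10,11] and proved optimal in Ref. [7].
- **Unknown moment of order $p<2$.** The results known to us [2,3,12] are optimal only up to a constant factor.

We improve Theorem 1 of Ref. [5] by adding a clipping step that uses only the block means. For $p=2$, we obtain the known-variance inequality of Ref. [7] without knowing the variance. This removes the $o(1)$ of Ref. [8] and improves the constants of Ref. [9]. For $p<2$, we find the exact optimal constant in the last case of the list.

The construction borrows empirical likelihood weights [13], their dual description [14], and a maximal inequality of Ref. [15]. The main new step is the two-variable inequality in Lemma 2. Section 2 contains the concentration inequality and its optimality. Section 3 gives two applications, and Section 4 treats outliers.

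## 2. Clipped Median-of-Means Estimator without Outliers

Let $X_1,\dots,X_n$ be independent with common mean $\mu_0$. Split them into $K$ blocks of size $B$, so that $n=KB$. Let $\hat\mu_1,\dots,\hat\mu_K$ be the block means and $\mathrm{MoM}_K$ their median.

For i.i.d. data with variance $\sigma^2$, the proof of Theorem 1 in Ref. [5] gives

$$\mathbb P\left(|\mathrm{MoM}_K-\mu_0|>\sigma\sqrt{(2+\delta)/B}\right)\le\left(1+\frac{\delta^2}{4+4\delta}\right)^{-K/2},\qquad \delta\ge\delta_0:=\frac{\sqrt2}{\sqrt\pi-\sqrt2}.\tag{1}$$

At $\delta=\delta_0$, this corresponds to the constant $0.0488$. A factor $1/2$ is lost in the last step of that proof, which produces the stated $0.0976$.

Fix $p\in(1,2]$, put $q=p/(p-1)$, and define

$$c_p=\inf_{y>0}\left(\frac{1+e^{y/p}}{e^y-1}\right)^{q}\left(k_y\log k_y-k_y+1\right),\qquad k_y=\frac{e^y-1}{y}.\tag{2}$$

The function of $y$ in (2) is positive and continuous, and it tends to $1$ as $y\to\infty$. As $y\to0$, it tends to $1/2$ if $p=2$ and to $\infty$ if $p<2$. Hence $0<c_p\le1$.

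For a dimensionless tuning parameter $x>0$, set

$$(\rho,\gamma)=\begin{cases}\left(x/\sqrt{1+x^2},\ \ 1/\sqrt{1+x^2}\right),&p=2,\\[2pt] \left(x/(1+x),\ \ 1-c_p\,x^q/(1+x)^q\right),&p<2.\end{cases}\tag{3}$$

Let $Y$ have a finitely supported law $Q$, and let $\|\cdot\|_{p,Q}$ denote the $L^p(Q)$ norm. Define $b_+(Q)$ and $b_-(Q)$ by

$$b_+-\mathbb E_QY=\rho\|Y-b_+\|_{p,Q},\qquad \mathbb E_QY-b_-=\rho\|Y-b_-\|_{p,Q}.$$

The function $b\mapsto b-\mathbb E_QY-\rho\|Y-b\|_{p,Q}$ is continuous and increases with slope at least $1-\rho$. So $b_+$ exists and is unique, and the same holds for $b_-$. For $p=2$, we have $b_\pm(Q)=\mathbb E_QY\pm x\sqrt{\mathrm{Var}_QY}$.

**Definition 1.** For $\lambda\in(0,1]$, let $\mathcal Q_\lambda$ be the set of probability laws that put masses $\omega_j>0$ at the points $\hat\mu_j$ and the remaining mass $1-\sum_j\omega_j\ge0$ at one arbitrary point, subject to

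$$\prod_{j=1}^K(K\omega_j)\ge\lambda^K.$$

Put $L_\lambda=\sup_{Q\in\mathcal Q_\lambda}b_-(Q)$ and $U_\lambda=\inf_{Q\in\mathcal Q_\lambda}b_+(Q)$. The *clipped MoM estimator* is

$$\mathrm{CMoM}_K=\mathrm{median}\left(L_\gamma,\ \mathrm{MoM}_K,\ U_\gamma\right).$$

The estimator depends only on $p$, $x$ and the block means. For fixed masses and a fixed extra point, $b_\pm$ are continuous in the block means. Thus $L_\lambda$ and $U_\lambda$ are semicontinuous, and hence measurable.

**Theorem 1.** *Let $1<p\le2$ and $x>0$, and let $\tau>0$ be any number with $\mathbb E|\hat\mu_j-\mu_0|^p\le\tau^p$ for all $j$. Then*

$$\mathbb P\left(|\mathrm{CMoM}_K-\mu_0|>x\tau\right)\le2\gamma^K.\tag{4}$$

*In particular, the following hold.*

*(a) If $p=2$ and $\mathrm{Var}X_i\le\sigma^2$, then for all $K$ and $B$, with $t=x\sigma/\sqrt B$,*

$$\mathbb P\left(|\mathrm{CMoM}_K-\mu_0|>t\right)\le2\left(1+\frac{Bt^2}{\sigma^2}\right)^{-K/2}.\tag{5}$$

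*(b) If $p<2$, $\mathbb E|X_i-\mu_0|^p\le\sigma_p^p$ and $B=1$, then with $t=x\sigma_p$,*

$$\mathbb P\left(|\mathrm{CMoM}_n-\mu_0|>t\right)\le2\exp\left(-c_p\,n\left(\frac{t}{\sigma_p+t}\right)^{q}\right).\tag{6}$$

For $p<2$ and general $B$, one may take $\tau=2^{1/p}\sigma_pB^{-1/q}$ in (4). This follows from the inequality $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered variables [16].

The next theorem shows that no estimator has a better constant. For a law $P$, write $\mu(P)$ for its mean and $\sigma_p(P)^p$ for its absolute central moment of order $p$.

**Theorem 2.** *Let $1<p\le2$.*

*(a) Suppose that $x_n\to0$ and $nx_n^q\to\infty$. For any estimators $T_n=T_n(X_1,\dots,X_n)$,*

$$\sup_P\ P^{\otimes n}\left(|T_n-\mu(P)|>x_n\sigma_p(P)\right)\ge\exp\left(-(c_p+o(1))\,nx_n^q\right),$$

*where the supremum may be restricted to Bernoulli laws.*

*(b) We have $c_2=1/2$. For $p<2$, we have $c_p<r_p:=(2-p)^{1-q/2}p^{-q/2}$.*

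The number $r_p$ is the optimal constant when $\sigma_p$ is known (see Remark 3).

The proofs use three lemmas. The first is due to Ming, Ramdas, Shen, Wang and Waudby-Smith, and we include its short proof for completeness.

**Lemma 1** (Ref. [15])**.** *Let $E_1,\dots,E_K$ be independent and nonnegative, with means at most $1$. Then, for $m\ge1$,*

$$\mathbb P\left(\max_{0\le\kappa\le1}\prod_{j=1}^K(1-\kappa+\kappa E_j)>m\right)\le\frac1m.$$

**Proof.** Let $A_k$ be the average of $\prod_{j\in J}E_j$ over all sets $J$ of size $k$, with $A_0=1$. The product in the statement equals $\sum_k\binom Kk\kappa^k(1-\kappa)^{K-k}A_k$, so it is at most $\max_kA_k$.

For $k<K$, let $A_k^{(i)}$ be the corresponding average over the sets avoiding $i$. Then

$$A_{k+1}-A_k=\frac1K\sum_i(E_i-1)A_k^{(i)}.$$

The indicator $I_k=\mathbf 1(\max_{l\le k}A_l\le m)$ is nonincreasing in each $E_i$. Hence $(E_i-1)I_k\le(E_i-1)\,I_k|_{E_i=1}$, and independence gives $\mathbb E[(A_{k+1}-A_k)I_k]\le0$.

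The stopped value $1+\sum_{k<K}(A_{k+1}-A_k)I_k$ therefore has mean at most $1$. It is nonnegative, and it exceeds $m$ whenever $\max_kA_k>m$. Markov's inequality completes the proof. □

For $u,v\ge0$ and $\theta,w\in(0,1)$, define

$$H_\theta(u,v)=\theta u+(1-\theta)v-u^\theta v^{1-\theta},$$

$$a_w(u,v)=w^{1-p}u+(1-w)^{1-p}v,\qquad G_w(u,v)=\frac{|v-u|^q}{a_w(u,v)^{q-1}},$$

with $G_w(0,0)=0$. Both $H_\theta$ and $G_w$ are homogeneous of degree one, and $H_\theta$ is concave in $\theta$.

Let $0<u<v$, and put $y=\log(v/u)$ and $m=(v-u)/y$. Differentiation shows that $H_\theta(u,v)$ is largest at $\theta_*=y^{-1}\log(v/m)$. Since $\sqrt{uv}<m<v$, we have $0<\theta_*<1/2$. The maximum is

$$H_*(u,v)=m\log(m/u)-m+u=m\log(m/v)-m+v.\tag{7}$$

By homogeneity, (2) can be written as

$$c_p=\inf_{0<u<v}\frac{H_*(u,v)}{R(u,v)^q},\qquad R(u,v)=\frac{v-u}{u^{1/p}+v^{1/p}}.\tag{8}$$

**Lemma 2.** *For every $w\in(0,1)$, there is $\theta\in(0,1)$ such that $c_pG_w(u,v)\le H_\theta(u,v)$ for all $u,v\ge0$.*

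**Proof.** Exchanging $u$ and $v$ replaces $(w,\theta)$ by $(1-w,1-\theta)$, so we may assume $w\le1/2$. We will find $\theta$ in $[w,1/2]$. By continuity, it suffices to treat distinct positive $u$ and $v$.

*Step 1: each pair $u<v$ admits some $\theta\in[w,1/2]$.* Write

$$D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

Put $N=u^{1/p}+v^{1/p}$ and $h=u^{1/p}/N$. By Jensen's inequality,

$$a_w(u,v)=N^p\left[h\left(\frac hw\right)^{p-1}+(1-h)\left(\frac{1-h}{1-w}\right)^{p-1}\right]\ge N^pe^{(p-1)D(h\|w)}.$$

Since $p(q-1)=q$ and $(p-1)(q-1)=1$, this and (8) give

$$c_pG_w\le c_pR^qe^{-D(h\|w)}\le H_*\,e^{-D(h\|w)}.\tag{9}$$

If $\theta_*\ge w$, then $\theta=\theta_*$ works.

For the other case, we show that $\Phi(\theta)=H_\theta\,e^{D(h\|\theta)}$ is strictly increasing on $(0,1/2]$. Direct integration gives

$$J(\theta):=\frac{H_\theta}{1-\theta}=vy\int_0^1e^{-sy}\left(1-e^{-\theta(1-s)y}\right)ds.$$

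For $z=\theta(1-s)y\le y/2$, we have $\theta\,\partial_\theta(1-e^{-z})=\frac{z}{e^z-1}(1-e^{-z})$. The function $z/(e^z-1)$ is decreasing, so

$$\frac{\theta J'(\theta)}{J(\theta)}\ge\frac{y/2}{e^{y/2}-1}>\frac{2}{1+e^{y/2}}\ge\frac2{1+e^{y/p}}=2h\ge\frac h{1-\theta}.$$

The strict inequality is $y/4>\tanh(y/4)$. It follows that

$$(\log\Phi)'(\theta)=\frac{J'(\theta)}{J(\theta)}-\frac{h}{\theta(1-\theta)}>0.$$

If $\theta_*<w$, then $H_*\le\Phi(\theta_*)<\Phi(w)$. Together with (9), this yields

$$c_pG_w(u,v)<H_w(u,v)\qquad\text{whenever }\theta_*<w\le1/2.\tag{10}$$

So $\theta=w$ works in this case.

*Step 2: one $\theta$ serves all pairs $u<v$.* Let $S$ have the $\mathrm{Beta}(\theta,1-\theta)$ law. The substitution $r=s/(1-s)$ gives

$$\mathbb E\frac1{(1-S)u+Sv}=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{r^{\theta-1}}{u+rv}\,dr=u^{\theta-1}v^{-\theta}.$$

We also have $\mathbb ES=\theta$ and

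$$\big(Su+(1-S)v\big)\big((1-S)u+Sv\big)-uv=S(1-S)(v-u)^2.$$

Consider the segment $\Sigma=\{(u,v):0<u<v,\ a_w(u,v)=1\}$, on which $G_w=(v-u)^q$. The preceding identities show that, on $\Sigma$,

$$\frac{H_\theta(u,v)}{G_w(u,v)}=\mathbb E\,\frac{S(1-S)\,(v-u)^{2-q}}{(1-S)u+Sv}.$$

Since $q\ge2$, the integrand is a product of nonpositive powers of positive affine functions of $(u,v)$. It is therefore log-convex, and hence convex.

Thus $H_\theta/G_w$ is continuous, convex on $\Sigma$, and concave in $\theta$ on the compact interval $[w,1/2]$. The minimax theorem [17] and Step 1 give

$$\max_{\theta\in[w,1/2]}\ \inf_\Sigma\frac{H_\theta}{G_w}=\inf_\Sigma\ \max_{\theta\in[w,1/2]}\frac{H_\theta}{G_w}\ge c_p.$$

Fix a maximizing $\theta$. By homogeneity, it works for all $0<u<v$.

*Step 3: the same $\theta$ serves the reversed pairs.* It suffices to show that, for $0<u<v$,

$$\frac{H_\theta(u,v)}{H_\theta(v,u)}\le\frac{\theta u+(1-\theta)v}{\theta v+(1-\theta)u}\le\frac{G_w(u,v)}{G_w(v,u)}.\tag{11}$$

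The first inequality is equivalent to

$$\frac{\theta u+(1-\theta)v}{u^\theta v^{1-\theta}}\le\frac{\theta v+(1-\theta)u}{v^\theta u^{1-\theta}},$$

that is, to $(1-\theta)\sinh(\theta y)\le\theta\sinh((1-\theta)y)$. This holds because $\theta\le1/2$ and $\sinh(z)/z$ is increasing.

For the second inequality, let $\Lambda(\ell)=\log\frac{e^\ell v+u}{e^\ell u+v}$. Then $\Lambda(0)=0$ and

$$\Lambda'(\ell)=\frac{v^2-u^2}{u^2+v^2+2uv\cosh\ell},$$

so $\Lambda$ is increasing and concave on $[0,\infty)$. Put $\ell_s=\log\frac{1-s}s$. Since $p-1\le1$ and $w\le\theta\le1/2$,

$$\log\frac{G_w(u,v)}{G_w(v,u)}=\frac{\Lambda((p-1)\ell_w)}{p-1}\ge\Lambda(\ell_w)\ge\Lambda(\ell_\theta).$$

The last quantity is the logarithm of the middle term in (11). □

**Lemma 3.** *Let $Q$ and $Q'$ be probability laws that put masses $f_i$ and $g_i$ on a common finite list of points $y_i$, with repetitions allowed. If $b_+(Q)<b_-(Q')$, then $\sum_if_i^\theta g_i^{1-\theta}<\gamma$ for some $\theta\in(0,1)$.*

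For $p=2$, this is a form of Nishiyama's lower bound on the Hellinger distance [18]. Related two-point bounds under variance constraints appear in Ref. [19].

**Proof.** Choose $b$ with $b_+(Q)<b<b_-(Q')$. Put $z_i=y_i-b$, $s_1^p=\sum_if_i|z_i|^p$ and $s_2^p=\sum_ig_i|z_i|^p$. Then

$$\sum_if_iz_i<-\rho s_1,\qquad\sum_ig_iz_i>\rho s_2.\tag{12}$$

In particular, $s_1,s_2>0$.

Suppose first that $p<2$, and take $w=s_1/(s_1+s_2)$. Then $\sum_i|z_i|^pa_w(f_i,g_i)=(s_1+s_2)^p$. By (12) and Hölder's inequality,

$$\rho(s_1+s_2)<\sum_i|z_i||g_i-f_i|\le(s_1+s_2)\Big(\sum_iG_w(f_i,g_i)\Big)^{1/q}.$$

With $\theta$ from Lemma 2, we obtain

$$1-\gamma=c_p\rho^q<\sum_iH_\theta(f_i,g_i)=1-\sum_if_i^\theta g_i^{1-\theta}.$$

Now let $p=2$. Exchanging the two laws and reflecting $z$ if necessary, we may assume $\sum_iz_i\sqrt{f_ig_i}\ge0$. The unit vectors $\mathbf f=(\sqrt{f_i})$, $\mathbf g=(\sqrt{g_i})$ and $\mathbf e=(z_i\sqrt{f_i}/s_1)$ satisfy $\langle\mathbf e,\mathbf f\rangle<-\rho$ and $\langle\mathbf e,\mathbf g\rangle\ge0$. Splitting $\mathbf f$ and $\mathbf g$ into components along and orthogonal to $\mathbf e$ gives $\langle\mathbf f,\mathbf g\rangle<\sqrt{1-\rho^2}=\gamma$. So $\theta=1/2$ works. □

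We can now prove the two theorems.

**Proof of Theorem 1.** We first show that $L_\gamma\le U_\gamma$ for all data. Let $Q,Q'\in\mathcal Q_\gamma$ have masses $\omega_j$ and $\omega_j'$. Regard both as laws on the list consisting of the $K$ block means and the two extra points. For every $\theta\in(0,1)$, the arithmetic–geometric mean inequality gives

$$\sum_{j=1}^K\omega_j^\theta(\omega_j')^{1-\theta}\ge\Big(\prod_jK\omega_j\Big)^{\theta/K}\Big(\prod_jK\omega_j'\Big)^{(1-\theta)/K}\ge\gamma.$$

By Lemma 3, $b_-(Q')\le b_+(Q)$. The set $\mathcal Q_\gamma$ is nonempty, since it contains the empirical law of the block means. Hence $L_\gamma$ and $U_\gamma$ are finite, and

$$L_\gamma\le\mathrm{CMoM}_K\le U_\gamma.$$

It remains to prove that, for every $\lambda\in(0,1]$,

$$\mathbb P(U_\lambda>\mu_0+x\tau)\le\lambda^K,\qquad\mathbb P(L_\lambda<\mu_0-x\tau)\le\lambda^K.\tag{13}$$

By reflection, it suffices to prove the first inequality.

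Put $b=\mu_0+x\tau$, $s=x\tau/\rho$ and $Z_j=(\hat\mu_j-b)/s$. Then $\mathbb EZ_j=-\rho$ and $\mathbb E|Z_j|^p\le1$. For $p=2$, the moment bound follows from $s^2=\tau^2(1+x^2)$. For $p<2$, it follows from $s=\tau(1+x)$ and Minkowski's inequality.

Define

$$F(z)=\frac{1+q\rho^{q-1}z+(q-1)\rho^q|z|^p}{1-\rho^q}.$$

Young's inequality shows that $F\ge0$, and $F(-\rho^{1-q})=0$. The variables $E_j=F(Z_j)$ are independent with means at most $1$. Let $M$ be the maximum in Lemma 1. It suffices to show that $M\le\lambda^{-K}$ implies $U_\lambda\le b$.

Let $\kappa$ attain the maximum. Since $M\ge1$, all the factors are positive. Put

$$\omega_j=\frac1{K(1-\kappa+\kappa E_j)},\qquad S_0=\sum_j\omega_j,\qquad S_1=\sum_j\omega_jE_j.$$

Then $(1-\kappa)S_0+\kappa S_1=1$, and the logarithmic derivative of the product at $\kappa$ is $K(S_1-S_0)$. Optimality gives:

- $S_1\le S_0=1$ if $\kappa=0$;
- $S_0=S_1=1$ if $0<\kappa<1$;
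- $S_0\le S_1=1$ if $\kappa=1$.

Let $Q$ put mass $\omega_j$ at $\hat\mu_j$ and mass $1-S_0$ at $b-s\rho^{1-q}$. Since $\prod_jK\omega_j=1/M\ge\lambda^K$, we have $Q\in\mathcal Q_\lambda$.

With $Z=(Y-b)/s$, we have $\mathbb E_QF(Z)=S_1\le1$. Rearranging and applying Young's inequality again,

$$-\mathbb E_QZ\ge\rho\left(\frac1q+\frac{\mathbb E_Q|Z|^p}p\right)\ge\rho\|Z\|_{p,Q}.$$

Thus $U_\lambda\le b_+(Q)\le b$, which proves (13). Taking $\lambda=\gamma$ gives (4). The choices $\tau=\sigma/\sqrt B$ and $\tau=\sigma_p$ give (5) and (6). □

**Proof of Theorem 2.** (a) Fix $y>0$ and $\eta>0$. Choose $u=u_n$ and $v=e^yu$ so that $R(u,v)=(1+\eta)x_n$. Then $u$, $v$ and $m=(v-u)/y$ are fixed multiples of $x_n^q$.

For the Bernoulli law $P_u$, we have $\sigma_p(P_u)^p\le u+u^p=(1+o(1))u$, and likewise for $P_v$. Hence the closed intervals $u\pm x_n\sigma_p(P_u)$ and $v\pm x_n\sigma_p(P_v)$ are disjoint for large $n$.

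Let $k=\lceil nm\rceil$. On each binary sample with exactly $k$ ones, $T_n$ misses at least one of the two intervals. The sum of the two error probabilities is therefore at least

$$\min_{a\in\{u,v\}}\binom nka^k(1-a)^{n-k}\ge\frac1{\sqrt{8k}}\min_{a\in\{u,v\}}e^{-nD(k/n\|a)}.$$

Here we used the standard bound $\binom nk(k/n)^k(1-k/n)^{n-k}\ge(8k)^{-1/2}$ for $0<k<n$ (see Lemma 4.7.1 in Ref. [20]).

Since $k/n=(1+o(1))m$ and $v\to0$, Equation (7) gives $D(k/n\|a)=(1+o(1))H_*(u,v)$ for both values of $a$. Moreover, $\log k=o(nx_n^q)$, and by homogeneity,

$$H_*(u,v)=(1+\eta)^qx_n^q\,\frac{H_*(1,e^y)}{R(1,e^y)^q}.$$

Letting $\eta\to0$ and taking the infimum over $y$ proves the claim, by (8).

(b) For $p=2$, we have $H_*\ge H_{1/2}=R^2/2$, and the limit $y\to0$ in (2) gives $c_2=1/2$.

For $p<2$, take $u=(1-d)^2/4$ and $v=(1+d)^2/4$, where $d=\sqrt{(2-p)/p}$. Since $\theta_*<1/2$, inequality (10) applies with $w=1/2$ and gives

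$$c_p<\frac{H_{1/2}(u,v)}{G_{1/2}(u,v)}=d^{\,2-q}\left(\frac{1+d^2}2\right)^{q-1}=r_p.\qquad\square$$

**Remark 1.** With the blocks and threshold of (1), inequality (5) gives $2(3+\delta)^{-K/2}$. This is at most $2\cdot3^{-K/2}$ times the bound in (1). When $Bt^2/\sigma^2\to0$, the exponent in (5) is $(1-o(1))\,nt^2/(2\sigma^2)$, so the constant $0.0976$ is replaced by the optimal $1/2$. For $B=1$ and fixed $t/\sigma$, the rate $\frac12\log(1+t^2/\sigma^2)$ is optimal even when $\sigma$ is known [7].

**Remark 2.** For $p=2$ and $B=1$, the error at confidence $1-\alpha$ is at most $\sigma\sqrt{(2/\alpha)^{2/n}-1}$. The table gives this bound divided by $\sigma\sqrt{2\log(1/\alpha)/n}$ for $n=5000$, together with the corresponding values of Ref. [9].

| $\alpha$ | $0.05$ | $0.01$ | $0.001$ | $10^{-6}$ |
|---|---|---|---|---|
| Ref. [9] | 1.3117 | 1.2146 | 1.1478 | 1.0794 |
| Theorem 1 | 1.1101 | 1.0732 | 1.0498 | 1.0263 |

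**Remark 3.** When $\sigma_p$ is known, the estimators of Refs. [10,11] use the coefficient

$$C=\left(\frac{p-1}p\right)^{p/2}\left(\frac{2-p}{p-1}\right)^{(2-p)/2}.$$

Their leading exponent per observation is $\sup_{a>0}(ax-Ca^p)=r_px^q$, which Ref. [7] proves optimal. By Theorems 1 and 2, an unknown scale leaves the leading constant unchanged only when $p=2$. Approximate numerical values, not used in any proof, are as follows.

| $p$ | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|
| Unknown scale, $c_p$ | 0.54 | 0.53 | 0.53 | 0.5 |
| Known scale, $r_p$ | 0.88 | 0.77 | 0.66 | 0.5 |

**Remark 4.** The gain comes from the clipping interval: any measurable choice of a point in $[L_\gamma,U_\gamma]$ satisfies (4). The unclipped MoM fits the same construction at a weaker level.

To see this, let $p=2$, $x>1$ and $\lambda=2x/(1+x^2)$. For $Q\in\mathcal Q_\lambda$, let $W$ be the sum of the $\omega_j$ with $\hat\mu_j\ge\mathrm{MoM}_K$. These indices form a fraction $a\ge1/2$ of all indices. If $W<1/2$, the arithmetic–geometric mean inequality gives

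$$\lambda\le e^{-D(a\|W)}\le2\sqrt{W(1-W)}.$$

In all cases, therefore, $W\ge1/(1+x^2)$. Cantelli's inequality under $Q$ then gives $\mathrm{MoM}_K\le b_+(Q)$. By symmetry, $L_\lambda\le\mathrm{MoM}_K\le U_\lambda$, and (13) recovers the Cantelli–Chernoff bound for MoM. Lemma 3 shows that the interval stays nonempty when $\lambda$ is lowered to $\gamma$.

## 3. Applications

We return to the two applications considered in Ref. [5]. In this section, the data are i.i.d. copies of $X$ and $p=2$. For $N\ge1$ and $\alpha\in(0,1)$, write

$$x_N=\sqrt{(2N/\alpha)^{2/K}-1}.$$

With $x=x_N$, the right-hand side of (5) equals $\alpha/N$.

### 3.1. Concentration for the Supremum of Clipped MoM Processes

**Corollary 1.** *Let $\psi_1,\dots,\psi_N$ be a $\xi$-net of a class $\mathcal F$ of measurable functions in the supremum norm, with $\mathrm{Var}\,\psi_i(X)\le\sigma^2$. For $\phi\in\mathcal F$, let $\widehat P\phi$ be the clipped MoM estimate, with $x=x_N$, of the mean of a nearest net function. With probability at least $1-\alpha$,*

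$$\sup_{\phi\in\mathcal F}\left|\widehat P\phi-\mathbb E\phi(X)\right|\le\xi+\frac{x_N\sigma}{\sqrt B}.$$

**Proof.** Apply (5) to each net function and take a union bound. Replacing $\phi$ by its net function changes the mean by at most $\xi$. □

### 3.2. Concentration for the Intrinsic Moment Norm

Truncating the sub-Gaussian intrinsic moment norm of Ref. [21] at order $N$ gives

$$\|X\|_{G,N}=\max_{1\le k\le N}\left(\frac{\mathbb EX^{2k}}{(2k-1)!!}\right)^{1/(2k)}.$$

Define $\widehat G$ by replacing each moment with the positive part of its clipped MoM estimate, using $x=x_N$.

**Corollary 2.** *Suppose that $\mathrm{Var}(X^{2k})\le V^2(\mathbb EX^{2k})^2<\infty$ for $k\le N$, and that $\eta:=Vx_N/\sqrt B<1$. With probability at least $1-\alpha$,*

$$\sqrt{1-\eta}\,\|X\|_{G,N}\le\widehat G\le\sqrt{1+\eta}\,\|X\|_{G,N}.$$

**Proof.** By (5) and a union bound, all $N$ moments are estimated with relative error at most $\eta$. The numbers $(1\pm\eta)^{1/(2k)}$ lie between $\sqrt{1-\eta}$ and $\sqrt{1+\eta}$. □

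## 4. Concentration for Clipped MoM with Distribution-Free Outliers

Suppose now that an adversary, after seeing the sample, changes the observations in at most $K_{\mathcal O}$ blocks. Let $\mathcal Q_\lambda^{\mathcal O}$ be the union of the sets $\mathcal Q_\lambda$ over all vectors that differ from the observed vector of block means in at most $K_{\mathcal O}$ coordinates. Define $L_\lambda^{\mathcal O}$ and $U_\lambda^{\mathcal O}$ from this union as in Definition 1.

**Theorem 3.** *Suppose that the original sample satisfies the assumptions of Theorem 1, and that $\varepsilon:=2K_{\mathcal O}/K<1-\gamma$. Put $\lambda=e^{-D(\varepsilon\|1-\gamma)}$. Let $\mathrm{CMoM}_K^{\mathcal O}$ be the median of $L_\lambda^{\mathcal O}$, the observed MoM, and $U_\lambda^{\mathcal O}$. Then*

$$\mathbb P\left(|\mathrm{CMoM}_K^{\mathcal O}-\mu_0|>x\tau\right)\le2e^{-KD(\varepsilon\|1-\gamma)}.$$

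**Remark 5.** For $K_{\mathcal O}=0$, this is Theorem 1. We do not claim that the dependence on $K_{\mathcal O}$ is optimal.

**Proof of Theorem 3.** Assume $\varepsilon>0$. The union contains the set $\mathcal Q_\lambda$ of the original sample. Hence (13) also holds for $U_\lambda^{\mathcal O}$ and $L_\lambda^{\mathcal O}$, and it suffices to prove $L_\lambda^{\mathcal O}\le U_\lambda^{\mathcal O}$.

Let $Q,Q'\in\mathcal Q_\lambda^{\mathcal O}$ have masses $\omega_j$ and $\omega_j'$. Their underlying vectors agree on some index set $I$ of size $(1-\varepsilon)K$. Put

$$g=(1-\varepsilon)\Big(\prod_{j\in I}K\omega_j\Big)^{1/|I|},$$

and define $g'$ in the same way from $\omega'$.

The arithmetic–geometric mean inequality gives $\sum_{j\in I}\omega_j\ge g$, so $\sum_{j\notin I}\omega_j\le1-g$. Applying it again outside $I$ gives

$$\lambda\le\left(\frac g{1-\varepsilon}\right)^{1-\varepsilon}\left(\frac{1-g}\varepsilon\right)^{\varepsilon}=e^{-D(\varepsilon\|1-g)}.$$

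The function $D(\varepsilon\|\cdot)$ is strictly increasing on $[\varepsilon,1)$, so $g\ge\gamma$. Likewise, $g'\ge\gamma$. For every $\theta\in(0,1)$, it follows that

$$\sum_{j\in I}\omega_j^\theta(\omega_j')^{1-\theta}\ge g^\theta(g')^{1-\theta}\ge\gamma.$$

Lemma 3 now gives $b_-(Q')\le b_+(Q)$, as required. □

## 5. Conclusions

Clipping the MoM estimator to an interval computed from its block means gives finite-sample inequalities that require no knowledge of the scale. Under finite variance, the inequality matches the optimal-rate bound previously obtained for known variance. Under a moment of order $p<2$, it attains the exact minimax constant (2), which is strictly below the known-scale constant.

These results concern the clipped estimator, which is tuned to $p$ and to the confidence level. For $p<2$, we attain the optimal constant in terms of $\sigma_p$ only with $B=1$. Attaining it with large blocks, finding a fast algorithm for the clipping interval, and determining the exact cost of outliers are left open.

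## References

1. Nemirovskij, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
2. Bubeck, S.; Cesa-Bianchi, N.; Lugosi, G. Bandits with heavy tail. *IEEE Trans. Inf. Theory* **2013**, *59*, 7711–7717.
3. Devroye, L.; Lerasle, M.; Lugosi, G.; Oliveira, R.I. Sub-Gaussian mean estimators. *Ann. Stat.* **2016**, *44*, 2695–2725.
4. Minsker, S. Efficient median of means estimator. *arXiv* **2023**, arXiv:2305.18681.
5. Teng, G.; Li, Y.; Tian, B.; Li, J. Sharper concentration inequalities for Median-of-Mean processes. *Mathematics* **2023**, *11*, 3730.
6. Catoni, O. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **2012**, *48*, 1148–1185.
7. van Parys, B.P.G.; Zwart, B. Optimal estimators for heavy-tailed mean estimation via convex analysis. *arXiv* **2026**, arXiv:2606.27899.
8. Lee, J.C.H.; Valiant, P. Optimal sub-Gaussian mean estimation in $\mathbb R$. In Proceedings of FOCS 2021.
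9. Rubtsov, B. Finite-sample bounds for mean estimation with an estimated scale. *arXiv* **2026**, arXiv:2612.09049.
10. Lee, K.; Yang, H.; Lim, S.; Oh, S. Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards. In Proceedings of NeurIPS 2020.
11. Bhatt, S.; Fang, G.; Li, P.; Samorodnitsky, G. Nearly optimal Catoni's M-estimator for infinite variance. In Proceedings of ICML 2022.
12. Lee, J.C.H.; McKelvie, W.; Song, M.; Valiant, P. All-purpose mean estimation over $\mathbb R$: Optimal sub-Gaussianity with outlier robustness and low moments performance. In Proceedings of ICML 2025.
13. Owen, A.B. *Empirical Likelihood*; Chapman & Hall/CRC, 2001.
14. Honda, J.; Takemura, A. An asymptotically optimal bandit algorithm for bounded support models. In Proceedings of COLT 2010.
15. Ming, J.; Ramdas, A.; Shen, Y.; Wang, R.; Waudby-Smith, I. Combining e-values using demi-supermartingales. *arXiv* **2026**, arXiv:2603.10329.
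16. von Bahr, B.; Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Stat.* **1965**, *36*, 299–303.
17. Sion, M. On general minimax theorems. *Pac. J. Math.* **1958**, *8*, 171–176.
18. Nishiyama, T. A tight lower bound for the Hellinger distance with given means and variances. *arXiv* **2020**, arXiv:2010.13548.
19. Nishiyama, T. Tight lower bounds for $\alpha$-divergences under moment constraints and relations between different $\alpha$. *arXiv* **2021**, arXiv:2105.12972.
20. Ash, R.B. *Information Theory*; Interscience, 1965.
21. Zhang, H.; Wei, H.; Cheng, G. Tight non-asymptotic inference via sub-Gaussian intrinsic moment norm. *arXiv* **2023**, arXiv:2303.07287.
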